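\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\SR}{\mathbf{SwapRegret}}
\newcommand{\WR}{\mathbf{WindowRegret}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Breaking the $2^d$ Barrier for Swap Regret:\\
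Subexponential Learning on the Hypercube and in Bayesian Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known algorithms achieve swap regret $\ep$ over the $2^d$ vertices of the hypercube either after about $2^d$ rounds (Blum--Mansour) or after a number of rounds exponential in $1/\ep$ (Dagan--Daskalakis--Fishelson--Golowich and Peng--Rubinstein). Once $\ep\le 1/d$, neither bound is better than listing all the actions. We give an algorithm whose number of rounds and running time are
\[
\exp\big(d^{0.99}\cdot\polylog(d/\ep)\big).
\]
This is subexponential for every inverse-polynomial accuracy, and even for $\ep=2^{-d^{c}}$ with a small constant $c>0$. As a consequence, normal-form correlated equilibria of Bayesian games can be learned and computed to such accuracies in subexponential time. Under standard conjectures about PPAD, this is impossible for Bayes--Nash equilibria.

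The algorithm deliberately plays actions that are wrong for the present and cancels their regret later, on much longer time scales. Its main ingredients are a regularity lemma for streams and Ball's plank theorem. We show that cancellation is necessary: if each action is charged for its worst time window, then $2^{\Omega(d)}$ rounds are required. We also show that ordinary swap regret requires $\exp(\Omega(d^{1/4}))$ rounds, so the round complexity at inverse-polynomial accuracy is stretched exponential in $d$.
\end{abstract}

\section{Introduction}

A learner has low \emph{swap regret} if each of her actions was nearly a best response to the rounds in which she used it. When all players of a game have this property, their empirical play is an approximate \emph{correlated equilibrium} (CE) \cite{Aum74,FV97,HM00}. For $N$ actions, the reductions of Stoltz and Lugosi \cite{SL05} and Blum and Mansour \cite{BM07} achieve swap regret $\ep$ in $\poly(N,1/\ep)$ rounds.

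Games with incomplete information have exponentially many actions. In the simplest case a player observes one of $d$ private types and then makes a binary choice, so that her strategies are the vertices of the hypercube $\{\pm1\}^d$. External regret is easy to minimize over this set, one coordinate at a time. Swap regret does not decompose in this way, since a deviation may use the \emph{entire} recommended strategy to decide what to do in each coordinate. This difficulty underlies the long-standing problem of computing normal-form CE in games with incomplete information, and it has motivated several weaker equilibrium notions \cite{vSF08,FP23,Fuj23}.

\subsection{Swap regret: the high-accuracy regime}

Dagan, Daskalakis, Fishelson and Golowich \cite{DDFG24} and Peng and Rubinstein \cite{PR24} showed that the dependence on the number of actions can be removed altogether. On the hypercube, their algorithm $\mathtt{TreeSwap}$ needs $(1/\ep)^{O(1/\ep)}$ rounds. Together with \cite{BM07}, this gives the bound
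\begin{equation}\label{eq:old}
\min\Big\{(1/\ep)^{O(1/\ep)},\ \ 2^d\cdot\poly(d/\ep)\Big\}.
\end{equation}
A typical type has probability $1/d$, so a guarantee that is meaningful for every type requires $\ep\ll 1/d$. In that regime \eqref{eq:old} is no better than enumeration.

Subsequent work on high accuracy has produced negative results. Daskalakis, Farina, Golowich, Sandholm and Zhang \cite{DFG24} proved that swap regret requires $\exp(\Omega(\min\{m^{1/14},\ep^{-1/6}\}))$ rounds in extensive-form games of size $m$. Finding a CE with small support is PPAD-hard in polytope games \cite{ADF26} and in extensive-form games \cite{CHPS26}. These results leave a basic question unanswered: \emph{at high accuracy, can one do substantially better than treating every strategy as a separate expert?}

\subsection{Main results: a subexponential algorithm}

We show that one can. Formal definitions are given in Section~\ref{sec:prelim}.

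\begin{theorem}[Swap regret on the hypercube]\label{thm:main}
There is a constant $C$ for which the following holds. Let $d\ge2$, $\ep\in(0,1/2)$ and
\[
T\ \ge\ \exp\big(d^{0.99}\log^{C}(d/\ep)\big).
\]
Then there is a randomized learner with action set $\{\pm1\}^d$ whose expected swap regret over $T$ rounds is at most $\ep$ against every adaptive adversary. It uses $\poly(T)$ arithmetic operations.
\end{theorem}

To our knowledge, no bound of the form $2^{o(d)}$ was known for inverse-polynomial accuracies such as $\ep=d^{-2}$, even for computationally unbounded learners.

\paragraph{Application: equilibrium computation.}
The theorem extends to any number of actions per type.

\begin{corollary}[Bayesian games]\label{cor:bayes}
Consider an $m$-player Bayesian game in which each player has $n$ types and $L$ actions. With probability at least $0.9$, an $\ep$-approximate normal-form CE can be computed by uncoupled dynamics using
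\[
\exp\big((nL)^{0.995}\cdot\polylog(nLm/\ep)\big)
\]
arithmetic operations and evaluations of expected payoffs.
\end{corollary}

This gives a conditional separation between correlated and Nash equilibria at high accuracy. Under the PCP and exponential-time conjectures for PPAD (\cite{BPR16}; see \cite[Conjecture 2.1]{Gol26}), finding an approximate Nash equilibrium of a degree-$3$ bipartite polymatrix game with $n$ binary-action players per side takes time $2^{\tilde\Omega(n)}$. Such a game is a two-player Bayesian game whose prior is uniform on the edges. Hence Bayes--Nash equilibria at accuracy $\Theta(1/n)$ require time $2^{\tilde\Omega(n)}$, whereas CE at the same accuracy do not.

\paragraph{Lower bounds.}
Two short lower bounds put Theorem~\ref{thm:main} in context. The first shows that a stretched exponential is the right form for the answer. Its proof adapts the tree adversary of \cite{DDFG24,PR24} and the low-dimensional embedding idea of \cite{DFG24}.

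\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, if $2\le T\le 2^{cd^{1/4}}$, a randomized oblivious adversary forces every learner on $\{\pm1\}^d$ to have expected swap regret at least $1/d^2$.
\end{theorem}

The second identifies what a subexponential algorithm must do. The \emph{window regret} of a learner charges each action for the time interval on which its regret is largest.

\begin{proposition}\label{prop:window}
If $T\le2^{d-1}$, a randomized oblivious adversary forces every learner on $\{\pm1\}^d$ to have expected window regret at least $1/(2d^2)$.
\end{proposition}

To beat $2^d$, a learner must therefore let its actions incur substantial regret during some periods, and offset that regret during others.

\subsection{Proof sketch of the upper bound (Theorem~\ref{thm:main})}

A standard forecasting argument lets us assume that the learner sees each reward vector before acting, provided that she uses few distinct actions. The task then becomes a \emph{sorting problem}. Vectors $y\in[-1,1]^d$ arrive online and must be distributed among a small number of bins. Each bin is labeled by a sign vector when it is opened, and in the end the sum of its contents should have those signs.

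\paragraph{Forecasting on many time scales.}
Fix $k\approx d^{0.99}$ geometrically spaced time scales. A bin opened now will collect a thin slice of the \emph{next} block of time at each scale. We forecast its contents using the \emph{previous} block at each scale. Block averages form a bounded martingale across the scales, so the $k$ forecast errors in any one coordinate add up to only $\tilde O(1)$, with overwhelming probability. The forecast itself is a sum of $k$ terms. Its sign is therefore reliable unless it is within relative distance about $1/k$ of zero.

\paragraph{Moving the forecast away from zero.}
Since $k\ll d$, we must expect some coordinates to be this close to zero. We repair them by \emph{tilting}: the bin collects a vector $y$ at a rate that depends linearly on some threshold features of $y$. Each coordinate forbids a thin slab in the space of tilts. Ball's plank theorem supplies a small tilt that avoids the slabs of all the problematic coordinates at once.

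\paragraph{Regularizing the stream.}
The repair works if the stream has three properties.
\begin{enumerate}
\item Whatever is seen at a fine scale is also present at most coarser scales. This gives the tilt enough influence on each problematic coordinate.
\item Most pairs of coordinates are nearly uncorrelated. This keeps the tilt from creating new problems.
\item Few coordinates have mean close to zero. This keeps the tilt small.
\end{enumerate}
We enforce all three by splitting the stream, up to $k$ times, into polynomially many substreams. A potential argument shows that after a random number of splits all three properties hold, up to losses polynomial in $d/k$. The near-independence of the coordinates gains a factor of about $\sqrt d$, which pays for these losses.

\subsection{Discussion}

Let $\mathcal T(d,\ep)$ be the least $T_0$ such that expected swap regret $\ep$ is achievable on $\{\pm1\}^d$ for every horizon $T\ge T_0$. For each constant $a>2$, Theorems~\ref{thm:main} and~\ref{thm:lower} give
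\[
\Omega(d^{1/4})\ \le\ \log\mathcal T(d,d^{-a})\ \le\ \tilde O(d^{0.99}).
\]
We have not optimized either exponent, and we do not know the true one. We also do not obtain a subexponential bound for general extensive-form games. Our proof uses the fact that best responses in a Bayesian game are determined by a short, fixed list of linear tests, and this fails for deeper game trees.

\paragraph{Sources of the techniques.}
Averaging over many time scales is the idea behind $\mathtt{TreeSwap}$ \cite{DDFG24,PR24}. Predicting the next block from the previous one comes from selective prediction \cite{Dru13,QV19}. Deliberate cancellation of earlier errors is central to recent work on calibration \cite{QV21,DDF25}. Our splitting argument is an online, multiscale relative of correlation rounding \cite{BRS11} and stochastic localization \cite{Eld13}. The comparisons between past and future blocks are instances of decoupling for tangent sequences \cite{dlPG99}. The reduction in Section~\ref{sec:reduction} follows the unbiased prediction method of \cite{NRRX23}.

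\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:reduction} derives Theorem~\ref{thm:main} and Corollary~\ref{cor:bayes} from a theorem about sorting, which is proved in Section~\ref{sec:sorter}. Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Online learning}

In round $t\in[T]$ the learner announces a distribution $x_t$ over $\{\pm1\}^d$. The adversary sees $x_t$ and chooses $u_t\in[-1,1]^d$. Action $a$ earns $\frac12+\frac1{2d}\langle a,u_t\rangle\in[0,1]$. For $S\in\RR^d$, let
\[
\cost_a(S):=\sum_{i=1}^d(-a_iS_i)_+ ,
\]
where $(v)_+=\max\{v,0\}$. This function is positively homogeneous, subadditive and $1$-Lipschitz in $\ell_1$. The swap regret is
\[
\SR:=\max_{\phi}\frac1T\sum_{t,a}x_t[a]\,\frac{\langle\phi(a)-a,u_t\rangle}{2d}
=\frac1{dT}\sum_a\cost_a\Big(\sum_{t=1}^Tx_t[a]\,u_t\Big),
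\]
where $\phi$ ranges over all maps from $\{\pm1\}^d$ to itself. The window regret is
\[
\WR:=\frac1{dT}\sum_a\ \max_{\text{intervals }I\subseteq[T]}\cost_a\Big(\sum_{t\in I}x_t[a]\,u_t\Big).
\]

\subsection{Games}

In a Bayesian game, a profile of types is drawn from a common prior. Each player sees her own type in $[n]$, chooses an action in $[L]$, and receives a payoff in $[0,1]$ that depends on all types and actions. A pure strategy is a map $\pi:[n]\to[L]$. A distribution over profiles of pure strategies is an \emph{$\ep$-approximate normal-form CE} if no player can gain more than $\ep$ by applying a map from pure strategies to pure strategies to her recommendation.

Against fixed mixed strategies of the others, the expected payoff of $\pi$ has the form $\sum_{i\in[n]}r(i,\pi(i))$ with $r\in[0,1]^{n\times L}$. An \emph{evaluation of expected payoffs} returns $r$. It takes polynomial time when the game is given explicitly.

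\subsection{Two classical tools}

The first tool is Ball's extension of Bang's lemma \cite{Ban51}, in the equal-width $\ell_2$ form in which it is proved in \cite{Bal91}.

\begin{theorem}[Plank theorem \cite{Bal91}]\label{thm:ball}
Let $Q$ be a real $n\times n$ matrix, not necessarily symmetric, with unit diagonal. For every $z\in\RR^n$ and $w>0$ there is $\lambda\in\RR^n$ with $\|\lambda\|_2\le w\sqrt n$ and $|z_i+(Q\lambda)_i|\ge w$ for all $i$.
\end{theorem}

\begin{theorem}[Freedman's inequality \cite{Fre75}]\label{thm:freedman}
Let $\xi_1,\dots,\xi_k$ be martingale differences with $|\xi_\sigma|\le h$, and let $V$ be the sum of their conditional variances. For all $x,v>0$,
\[
\Pr\Big[\Big|\sum_\sigma\xi_\sigma\Big|\ge x,\ V\le v\Big]\le2\exp\Big(-\frac{x^2}{2(v+hx)}\Big).
\]
\end{theorem}

We write $\log$ for the base-two logarithm. Running times count arithmetic operations on real numbers.

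\section{A reduction from swap regret to online sorting}\label{sec:reduction}

A \emph{stream} of length $\tau\le1$ is a right-continuous step function $y:[0,\tau)\to[-1,1]^d$ with finitely many steps. A \emph{sorter} with $N$ bins is a deterministic online procedure that does not know $\tau$. At time $t$, having seen $y$ on $[0,t]$, it chooses rates $x_b(t)\ge0$ with $\sum_{b\in[N]}x_b(t)=1$. Each bin $b$ must receive an irrevocable \emph{label} $a_b\in\{\pm1\}^d$ by the time it is first used. The \emph{cost} of the sorter is
\[
\sum_b\cost_{a_b}\Big(\int_0^\tau x_b(t)\,y(t)\,dt\Big).
\]
With $2^d$ bins, sorting by sign pattern has cost zero. Our main technical result is that far fewer bins suffice.

\begin{theorem}\label{thm:sorter}
For all $d\ge2$ and $\ep\in(0,1/2)$, there is a sorter with $N\le\exp(d^{0.99}\log^{O(1)}(d/\ep))$ bins whose cost on every stream is at most $\ep$. Its running time is polynomial in this bound and in the number of steps of the stream. It can be constructed in time $\poly(d/\ep)$ by a randomized procedure that fails with probability at most $\ep$.
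\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each round, the learner feeds the sorter one step of length $1/T$, whose value $\hat y_t$ is a forecast of $u_t$. At the start of round $t$, let $p(y)$ be the distribution over bins that the sorter would produce if the next step had value $y$. The learner keeps an error vector $e_b\in\RR^d$ for each bin, initially zero, which will always satisfy $\|e_b\|_\infty\le2T$.

Let $v(y)=\sum_bp_b(y)e_b$, so that $\|v(y)\|_2\le2T\sqrt d$. The learner runs online gradient ascent \cite{Zin03} on $[-1,1]^d$ for $T^2$ iterations, using $v(y)$ as the reward vector when the iterate is $y$. Let $\nu$ be the uniform distribution over the iterates. The cube has diameter $2\sqrt d$, so the regret bound for gradient ascent gives
\begin{equation}\label{eq:evi}
\EE_{y\sim\nu}\langle v(y),u-y\rangle\le4d\qquad\text{for all }u\in[-1,1]^d.
\end{equation}
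Let $\bar p_t=\EE_{y\sim\nu}\,p(y)$. For each $b$, the learner puts mass $\bar p_{t,b}$ on the label of $b$, or on a default action if $b$ is not yet labeled. After seeing $u_t$, she draws $\hat y_t\sim\nu$, feeds it to the sorter, and adds $\bar p_{t,b}u_t-p_b(\hat y_t)\hat y_t$ to each $e_b$.

The norms of these increments sum to at most $2\sqrt d$. By \eqref{eq:evi}, $\sum_b\|e_b\|_2^2$ grows by at most $8d+4d$ per round in expectation. By Cauchy--Schwarz, the final error vectors satisfy $\EE\sum_b\|e_b\|_1\le d\sqrt{12NT}$.

A bin is labeled in the first round in which the sorter uses it. So the total mass that the learner plays on behalf of unlabeled bins has expectation at most $N$. Since $\cost_a$ is subadditive and Lipschitz,
\[
dT\cdot\EE[\SR]\le\ep T+d\sqrt{12NT}+2dN
\]
whenever the construction of the sorter succeeds. For $T\ge N/\ep^2$, the expected swap regret is therefore $O(\ep)$, including the contribution of a failed construction. Rescaling $\ep$ completes the proof.
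\end{proof}

\subsection{Application: Bayesian games}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
It suffices to give each player a learner with expected swap regret at most $\ep'=\ep/(10m)$. By Markov's inequality, all swap regrets are then at most $\ep$ with probability at least $0.9$. In that event the average over rounds of the product of the players' distributions is an $\ep$-approximate CE.

If $L>(nL)^{0.005}$, then $n\le(nL)^{0.995}$, and we run the algorithm of \cite{BM07} on all $L^n$ strategies.

Otherwise let $d=n\binom L2\le(nL)^{1.005}$. Map a payoff vector $r$ to the vector $u\in[-1,1]^d$ of differences $r(i,l)-r(i,l')$, for $l<l'$. For each type $i$, a sign vector $a\in\{\pm1\}^d$ defines a tournament on $[L]$, with each edge pointing away from the action that $a$ declares better. Every tournament has a vertex from which all others are reachable. Let $\pi_a(i)$ be such a vertex.

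Consider a nonnegative combination of payoff vectors, with difference vector $S$. The gain from replacing $\pi_a(i)$ by another action is a sum of signed entries of $S$ along a directed path. Summing over types, the regret of $\pi_a$ is at most $\cost_a(S)$. We may thus run the learner of Theorem~\ref{thm:main} with accuracy $\ep'/d$ and play $\pi_a$ in place of $a$. Merging sign vectors that give the same strategy cannot increase swap regret. Finally, $d^{0.99}\le(nL)^{0.995}$.
\end{proof}

\section{A sorter with subexponentially many bins}\label{sec:sorter}

This section proves Theorem~\ref{thm:sorter}. We describe a \emph{pass} that sorts a $1/\polylog(d/\ep)$ fraction of the stream at negligible cost. The sorter repeats this pass on whatever is left.

\subsection{The algorithm}

\paragraph{Conventions.}
Let
\[
H=\lceil20\log(d/\ep)\rceil,\qquad\eta=2^{-H},\qquad q=d^{1/100}.
\]
We write $X\lesssim Y$ for $X\le H^{O(1)}Y$. We may assume that $q\ge H^{C_0}$, for a constant $C_0$ much larger than all the hidden exponents. Otherwise $d\le d^{0.99}H^{C_0}$, and the sorter with $2^d$ bins already proves the theorem. In particular, $X\lesssim Y/q$ implies $X\le Y/200$.

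\paragraph{Levels and weights.}
Let $E=H+3$ and $G=\lceil q^{18}\rceil$. Let $g$ be a multiple of $8G$ in $[d/q,2d/q]$, and let $k=Eg$. The \emph{levels} $1,\dots,k$, ordered from coarse to fine, are divided into $E$ consecutive \emph{epochs} of $g$ levels each. Each epoch is divided into $G$ consecutive \emph{groups} of equal size. A level $\sigma$ in epoch $e$ has weight $\omega_\sigma=2^{e-E}$. Thus the weights are $\eta/4$ in the first epoch and $1$ in the last.

\paragraph{Features.}
Let $\MC=\{0\}\cup\{\pm2^{-j}:0\le j\le H\}$. The set $\MH$ of \emph{hinges} consists of the functions
\[
\eta+(y_i-c)_+\qquad\text{and}\qquad\eta+(c-y_i)_+\qquad(i\in[d],\ c\in\MC).
\]
Hinges take values in $[\eta,3]$, and $|\MH|\lesssim d$. We denote the two hinges of coordinate $i$ at $c=0$ by $f_i^+$ and $f_i^-$, so that $y_i=f_i^+-f_i^-$.

Let $s_{(i,c)}(y)$ be $1$ if $y_i>c$ and $-1$ otherwise. These features, together with a constant feature if needed to make their number odd, form a vector $s(y)\in\{\pm1\}^p$ with $d\le p\lesssim d$. For $\gamma\in\{\pm1\}^p$, let $\chi_\gamma(y)=\sign\langle\gamma,s(y)\rangle$.

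For a set of times $D$, we write $|D|$ for its length and $D[f]$ for the average of $f(y(t))$ over $t\in D$. We write $\Cov_D$ for the corresponding covariance.

\paragraph{The random choice.}
For uniformly random $\gamma$ we have $\EE[\gamma_j\sign\langle\gamma,s\rangle]=\kappa s_j$, where $\kappa=\Theta(p^{-1/2})$ is the influence of a variable on majority. Draw a multiset $\Gamma$ of $O((p+H)/\eta^2)$ uniform sign vectors. By Hoeffding's inequality, with probability $1-\eta$ the following holds for all $j,s,s'$: the averages over $\Gamma$ of $\gamma_j\sign\langle\gamma,s\rangle$ and of $\sign\langle\gamma,s\rangle\sign\langle\gamma,s'\rangle$ are within $\eta$ of their expectations. We fix such a $\Gamma$. This is the only randomized step in the construction.

For any $D$ and any function $\varphi$ of $y$, put $\|\varphi\|_D=D[\,|\varphi-D[\varphi]|\,]$. Then, for every $j$,
\begin{align}
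\EE_{\gamma\in\Gamma}\,|\Cov_D(\varphi,\chi_\gamma)|&\ge\kappa\,|\Cov_D(\varphi,s_j)|-\eta\|\varphi\|_D,\label{eq:first}\\
\EE_{\gamma\in\Gamma}\,\Cov_D(\varphi,\chi_\gamma)^2&\ge\kappa^2\,\|\Cov_D(\varphi,s)\|_2^2-\eta\|\varphi\|_D^2.\label{eq:second}
\end{align}
For \eqref{eq:first}, multiply the covariance by $\gamma_j$ and average. For \eqref{eq:second}, expand the square to compare with uniform $\gamma$, and apply Bessel's inequality to the orthonormal functions $\gamma_1,\dots,\gamma_p$.

\paragraph{Substreams and blocks.}
Let $J=2(|\MH|(H+2)+1)$ and $B=kJ/\eta$. At \emph{stage} $r\in\{0,\dots,k\}$, time is partitioned into at most $J^r$ \emph{substreams}. At stage $0$ there is a single substream.

For $0\le\sigma\le k$, each stage-$r$ substream is cut into consecutive \emph{level-$\sigma$ blocks} of length $B^{-(r+\sigma+1)}$. Only time belonging to that substream counts toward the length, and the last block may be incomplete. A complete block at level $\sigma-1$ has $B$ children at level $\sigma$.

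At a given stage, a time $t$ lies in blocks $D_0\supseteq\dots\supseteq D_k$. We call $t$ \emph{interior} if, for each $\sigma\ge1$, the block $D_\sigma$ occupies neither the first nor the last of the $B$ positions in $D_{\sigma-1}$. In that case the \emph{past block} $P_\sigma$ and the \emph{future block} $F_\sigma$ are the siblings immediately before and after $D_\sigma$. At time $t$, the sorter knows whether $t$ is interior and, if so, has seen all the past blocks.

\paragraph{Splitting.}
For interior $t$ and $f\in\MH$, let $\low_f$ be the $(g/8)$-th smallest of $P_1[f],\dots,P_k[f]$. Define
\[
Z=\max_{f\in\MH}\ f(y(t))/\low_f,
\]
and let $f^\star$ be the first hinge attaining the maximum. Given $\gamma\in\Gamma$, the \emph{class} of $t$ is
\[
\big(\chi_\gamma(y(t)),\ f^\star,\ \lfloor\log f^\star(y(t))\rfloor\big).
\]
If $t$ is not interior, its class is just $\chi_\gamma(y(t))$. There are at most $J$ classes. Stage $r+1$ is obtained by splitting each stage-$r$ substream by class, using a vector $\gamma^{(r)}\in\Gamma$.

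\paragraph{A pass.}
A \emph{seed} consists of a stage $r\in\{0,\dots,k-1\}$, vectors $\gamma^{(0)},\dots,\gamma^{(k-1)}\in\Gamma$, and one multiplier from $\{1+l/B:0\le l<B\}$ for each group. Let $\theta_\sigma$ be the multiplier of the group containing $\sigma$, and let $\mu_\sigma=\theta_\sigma\omega_\sigma$.

The pass uses two further parameters, $A$ and $\Delta$. Both have the form $H^{O(1)}q$; they are fixed in Lemmas~\ref{lem:regular} and~\ref{lem:correct}, respectively. We call the past blocks $P_1,\dots,P_k$ \emph{regular} if
\begin{equation}\label{eq:regular}
\big|\{\sigma'<\sigma:\ P_{\sigma'}[f]<P_\sigma[f]/A\}\big|<g/8\qquad\text{for all }f\in\MH\text{ and }\sigma\in[k].
\end{equation}
The past blocks also determine a \emph{scale} $R_i$, a \emph{forecast} $z_i$, and a $d\times p$ matrix $M$:
\begin{equation}\label{eq:forecast}
R_i=\max_{\sigma,\pm}\ \omega_\sigma P_\sigma[f_i^\pm],\qquad
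z_i=\sum_\sigma\mu_\sigma P_\sigma[y_i],\qquad
M_{ij}=\sum_\sigma\mu_\sigma\Cov_{P_\sigma}(y_i,s_j).
\end{equation}
Note that $\eta\le R_i\le2$ and $|M_{ij}|\le8kR_i$. Coordinate $i$ is \emph{significant} if $R_i>\sqrt\eta$.

\begin{algorithm}[ht]
\caption{$\mathtt{PlankSort}$: one pass with a fixed seed}\label{alg:pass}
\begin{algorithmic}[1]
\State Split the stream online into its stage-$r$ substreams.
\For{each completed level-$k$ block whose times are interior}
\State Compute $R,z,M$ by \eqref{eq:forecast}.
\State Search exhaustively for $\lambda\in(\eta\mathbb Z)^p$, with at most $k$ nonzero entries and $\|\lambda\|_1\le1/4$, such that $|z_i+(M\lambda)_i|\ge\Delta R_i$ for all significant $i$.
\If{the past blocks are regular and such a $\lambda$ exists}
\State Open a bin with label $\sign(z+M\lambda)$, breaking ties arbitrarily.
\State For each $\sigma\in[k]$, let the bin collect each $t\in F_\sigma$ at rate
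\[
\frac{B^{\sigma-k}}{3k}\cdot\mu_\sigma\Big(1+\big\langle\lambda,\ s(y(t))-P_\sigma[s]\big\rangle\Big).
\]
\State Stop collecting from $F_\sigma$ once, for some $i$ and sign, the integral of $\omega_\sigma f_i^\pm/B^{-(r+\sigma+1)}$ over the elapsed part of $F_\sigma$ reaches $2AR_i$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:pass} describes the pass. The last factor in its rate lies in $[1/2,3/2]$, and at most $B^{k-\sigma}$ bins use a given level-$\sigma$ block as their $F_\sigma$. Hence the rates sum to at most $1$ at every time.

We say that level $\sigma$ is \emph{cut} if $\omega_\sigma F_\sigma[f_i^\pm]>2AR_i$ for some $i$ and sign. The stopping rule affects only cut levels.

\subsection{The bins have the right signs}

In this subsection the stream and the seed are fixed, and all blocks belong to stage $r$. A time is \emph{covered} if its level-$0$ block is complete. The uncovered times have total length at most $J^rB^{-(r+1)}\le1/B$.

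Let $t$ be a uniformly random covered time. It is interior with probability at least $1-2k/B$. When it is not, we still define $P_\sigma$ and $F_\sigma$ by ordering siblings cyclically, and we extend $Z$, \eqref{eq:regular} and \eqref{eq:forecast} accordingly. Let $\MG_\sigma$ be the $\sigma$-field generated by $D_\sigma$. The analysis rests on one observation:
\begin{center}
\emph{given $\MG_{\sigma-1}$, each of $P_\sigma$, $D_\sigma$ and $F_\sigma$ is a uniformly random child of $D_{\sigma-1}$.}
\end{center}
All three blocks are $\MG_\sigma$-measurable. They are not independent, and we never assume that they are.

\begin{lemma}\label{lem:tangent}
For each $\sigma\in[k]$, fix a property of level-$\sigma$ blocks that may depend on $\MG_{\sigma-1}$. Count the levels at which it holds for $P_\sigma$, for $D_\sigma$, and for $F_\sigma$. Any two of these counts, $K$ and $K'$, satisfy
\[
\Pr[K\ge2K'+x]\le e^{-x/3}\qquad\text{and}\qquad\Pr[K\ge1]\le2\Pr[K'\ge1].
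\]
\end{lemma}

\begin{proof}
Let $I_\sigma$ and $I'_\sigma$ be the two indicators. They have the same conditional mean. We have
\[
e^{(I_\sigma-2I'_\sigma)/3}\le1+(e^{1/3}-1)I_\sigma+(e^{-2/3}-1)I'_\sigma
\qquad\text{and}\qquad e^{1/3}+e^{-2/3}<2.
\]
So $\EE\,e^{(K-2K')/3}\le1$, which gives the first bound.

For the second, consider the first level at which either indicator equals $1$. By optional stopping, each indicator equals $1$ there with the same probability, and that probability is at most $\Pr[K'\ge1]$.
\end{proof}

\begin{lemma}\label{lem:energy}
Fix a function $f$ of $y$ with values in $[\eta,3]$.
\begin{enumerate}
\item[(a)] Fix $h>0$, numbers $w_\sigma>0$, and $\MG_{\sigma-1}$-measurable multipliers $c_\sigma\in[-2,2]$. Let
\begin{align*}
\xi_\sigma&=\min\{w_\sigma F_\sigma[f],h\}-\min\{w_\sigma P_\sigma[f],h\},\\
\zeta_\sigma&=\min\{w_\sigma P_\sigma[f],h\}-\min\{w_\sigma D_{\sigma-1}[f],h\}.
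\end{align*}
With probability at least $1-\eta^2$, we have $|\sum_\sigma c_\sigma\xi_\sigma|\lesssim h$ and $\sum_\sigma(\xi_\sigma^2+\zeta_\sigma^2)\lesssim h^2$.
\item[(b)] For $W\in(0,1)$, the expected number of groups on which $\max_\sigma P_\sigma[f]>(1+W/8)\min_\sigma P_\sigma[f]$ is $\lesssim W^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sequence $X_\sigma=D_\sigma[f]$ is a martingale with values in $[\eta,3]$. Let
\[
v_\sigma=\EE\big[(\sqrt{X_\sigma/X_{\sigma-1}}-1)^2\mid\MG_{\sigma-1}\big],\qquad V=\sum_\sigma v_\sigma.
\]
Then $\EE[\sqrt{X_\sigma/X_{\sigma-1}}\mid\MG_{\sigma-1}]=1-v_\sigma/2$, so $\sqrt{X_\sigma}\exp(\frac12\sum_{\sigma'\le\sigma}v_{\sigma'})$ is a supermartingale. Markov's inequality gives
\begin{equation}\label{eq:V}
\Pr[V\ge\ln(3/\eta)+2x]\le e^{-x}.
\end{equation}

(a) For all positive $x,x',w$,
\[
|\min\{wx',h\}-\min\{wx,h\}|\le h\Big(1-\frac{\min\{x,x'\}}{\max\{x,x'\}}\Big)\le2h\,\big|\sqrt{x'/x}-1\big|.
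\]
Taking $x=X_{\sigma-1}$ shows that $\xi_\sigma^2$ and $\zeta_\sigma^2$ have conditional means at most $16h^2v_\sigma$. Moreover $\xi_\sigma$ has conditional mean zero, and $|\xi_\sigma|,|\zeta_\sigma|\le h$. Now use \eqref{eq:V}, and apply Freedman's inequality to $c_\sigma\xi_\sigma$ and to the conditionally centered variables $\xi_\sigma^2+\zeta_\sigma^2$.

(b) Fix a group, let $\sigma_0$ be the level just before it, and put $Y_\sigma=\sqrt{X_\sigma/X_{\sigma_0}}$ and $W'=W/100$. Let $\hat\sigma$ be the first level of the group with $|Y_\sigma-1|>W'$, or its last level if there is none. By optional stopping,
\[
\EE(Y_{\hat\sigma}-1)^2=2-2\,\EE Y_{\hat\sigma}=\EE\sum_{\sigma_0<\sigma\le\hat\sigma}Y_{\sigma-1}v_\sigma\le2\,\EE\sum_{\sigma\in\text{group}}v_\sigma.
\]
Also $\Pr[\,|\sqrt{P_\sigma[f]/X_{\sigma-1}}-1|>W'\,]\le\EE v_\sigma/W'^2$. If neither kind of deviation occurs in the group, then its values $P_\sigma[f]$ are within a factor $(\frac{1+W'}{1-W'})^4\le1+W/8$ of one another. So the expected number of exceptional groups is at most $3\,\EE V/W'^2$, and $\EE V\lesssim1$ by \eqref{eq:V}.
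\end{proof}

\begin{lemma}\label{lem:correct}
For a suitable $\Delta=H^{O(1)}A$, the following holds with probability at least $1-\eta$. If $D_k$ opens a bin, then at most $O(H)$ levels are cut, and the bin has zero cost in every significant coordinate.
\end{lemma}

\begin{proof}
\emph{Step 1: few levels are cut.} Call a level-$\sigma$ block $D$ \emph{large} if, for some $f=f_i^\pm$,
\[
\omega_\sigma D[f]>2A\cdot\max\Big\{\eta,\ \max_{\sigma'<\sigma}\omega_{\sigma'}P_{\sigma'}[f]\Big\}.
\]
The right side is $\MG_{\sigma-1}$-measurable and at most $2AR_i$. So $F_\sigma$ is large whenever level $\sigma$ is cut.

If the past blocks are regular, then no $P_\sigma$ is large. In the first epoch this holds because $\omega_\sigma f\le\eta$. In a later epoch, \eqref{eq:regular} gives a level $\sigma'$ in the preceding epoch with $P_{\sigma'}[f]\ge P_\sigma[f]/A$. By Lemma~\ref{lem:tangent}, the probability that a bin is opened and more than $6H$ levels are cut is at most $\eta^2$.

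\emph{Step 2: the forecast is accurate.} Let $F'_\sigma[\varphi]$ be the integral of $\varphi$ over the collected part of $F_\sigma$, divided by $|F_\sigma|$. Put $\delta_\sigma(\varphi)=\omega_\sigma(F'_\sigma[\varphi]-P_\sigma[\varphi])$. By \eqref{eq:forecast}, coordinate $i$ of the bin's contents equals $\frac{|D_k|}{3k}\big(z_i+(M\lambda)_i+\mathrm{err}_i\big)$, where
\[
\mathrm{err}_i=\sum_\sigma\theta_\sigma\delta_\sigma(y_i)+\sum_j\lambda_j\Big(\sum_\sigma\theta_\sigma\delta_\sigma(y_is_j)-\sum_\sigma\theta_\sigma P_\sigma[s_j]\,\delta_\sigma(y_i)\Big).
\]
We bound the three sums over $\sigma$ for all $i$ and $j$ at once, so it does not matter that $\lambda$ depends on the past.

Both $y_i$ and $y_is_j$ are signed sums of $O(1)$ of the functions
\[
f_i^\pm\qquad\text{and}\qquad\eta+(\pm y_i)_+\one[s_j=1].
\]
Each of these is at most the corresponding $f_i^\pm$. Apply Lemma~\ref{lem:energy}(a) to each of them with $w_\sigma=\omega_\sigma$, with every power of two $h\in[\eta,8A]$, and with both $c_\sigma=\theta_\sigma$ and $c_\sigma=\theta_\sigma D_{\sigma-1}[s_j]$. Apply it also to $f=2+s_j$ with $w_\sigma=1$ and $h=3$, which gives
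\begin{equation}\label{eq:center}
\sum_\sigma(P_\sigma[s_j]-D_{\sigma-1}[s_j])^2\lesssim1.
\end{equation}
There are $\lesssim d^2$ applications. So with probability at least $1-\eta$, all of them succeed and the conclusion of Step 1 holds.

Take $h\in[2AR_i,4AR_i)$. For each function $f$ above, $\delta_\sigma(f)=\xi_\sigma$ at every uncut level. At a cut level both quantities are at most $h$ in absolute value. Replacing $\delta_\sigma(f)$ by $\xi_\sigma$ therefore changes each sum by $O(Hh)$, and the first two sums are $\lesssim h$. In the third sum, write $P_\sigma[s_j]=D_{\sigma-1}[s_j]+(P_\sigma[s_j]-D_{\sigma-1}[s_j])$. The first part contributes $\lesssim h$ directly. The second contributes $\lesssim h$ by Cauchy--Schwarz, using \eqref{eq:center} and $\sum_\sigma\xi_\sigma^2\lesssim h^2$.

Since $\|\lambda\|_1\le1/4$, we conclude that $|\mathrm{err}_i|\lesssim AR_i$. Choose $\Delta\ge A$ so that this reads $|\mathrm{err}_i|\le\Delta R_i$. The margin required in Algorithm~\ref{alg:pass} then rules out a wrong sign in a significant coordinate.
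\end{proof}

\subsection{Splitting regularizes the stream}

It remains to show that bins are opened often. In this subsection and the next, fix a stream of length $\tau\ge\sqrt\eta$. Probabilities are now over a uniformly random seed and a uniformly random covered time at its stage $r$. At every stage, the covered times have length at least $\tau/2$.

Let $\psi(D)$ be a concave function of the distribution of $y(t)$ for $t\in D$, with $|\psi|\le H$. If a stage-$r$ block $D$ is divided by class into nonempty parts $D^c$, define
\[
\gain_\psi(D)=\psi(D)-\sum_c\frac{|D^c|}{|D|}\,\psi(D^c).
\]
By concavity, the gain is nonnegative and can only decrease when classes are merged.

\begin{lemma}\label{lem:gain}
For every such $\psi$ and every level $\sigma$, we have $\EE[\gain_\psi(D_\sigma)]\lesssim1/k$.
\end{lemma}

\begin{proof}
Fix the vectors $\gamma^{(r)}$. For a partition $\mathcal P$ of time, let $\Phi(\mathcal P)=\sum_{D\in\mathcal P}|D|\,\psi(D)$. Refining a partition cannot increase $\Phi$. Let $\mathcal B_r$ be the partition into level-$\sigma$ blocks at stage $r$, and let $\mathcal A_r$ be its refinement by class. Then $\mathcal A_r$ has at most $2JB^{r+\sigma+1}$ cells.

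A block of $\mathcal B_{r+1}$ that is not contained in a cell of $\mathcal A_r$ straddles the end of such a cell. These blocks therefore have total length at most $2J/B$. Comparing both partitions with their common refinement gives
\[
\Phi(\mathcal B_{r+1})\le\Phi(\mathcal A_r)+4HJ/B.
\]
Summing over $r<k$,
\[
\sum_{r<k}\ \sum_{D\in\mathcal B_r}|D|\gain_\psi(D)=\sum_{r<k}\big(\Phi(\mathcal B_r)-\Phi(\mathcal A_r)\big)\le2H\tau+4H\eta\le6H\tau.
\]
Dividing by $k\tau/2$ proves the lemma.
\end{proof}

Let $W=q^{-6}$. A block $D$ is \emph{balanced} in coordinate $i$ if $\alpha=D[f_i^+]$ and $\beta=D[f_i^-]$ satisfy $\min\{\alpha,\beta\}\ge2\eta$ and $|\alpha/\beta-1|\le W$. The next lemma establishes the three properties from the proof sketch.

\begin{lemma}\label{lem:regular}
For a suitable $A=H^{O(1)}q$, and for all $\sigma\in[k]$, $f\in\MH$ and $i\in[d]$:
\begin{enumerate}
\item[(a)] the past blocks are regular with probability at least $0.9$;
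\item[(b)] $\EE\big[\,\|\Cov_{P_\sigma}(f,s)\|_2^2\,/\,P_\sigma[f]^2\,\big]\lesssim q$;
\item[(c)] $P_\sigma$ is balanced in coordinate $i$ with probability $\lesssim Wq$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\gain_f$ for the gain of $\psi(D)=\ln D[f]$. It equals $\mathrm{KL}(\pi\,\|\,\pi^f)$, where $\pi$ is the distribution of the class of a uniform time in $D$, and $\pi^f$ is its distribution when times are weighted by $f$.

\medskip\noindent\emph{Part (a).}
Define $U_\sigma=f^\star(y(t))/D_\sigma[f^\star]$ if $t$ is interior and this ratio is at least $8$, and $U_\sigma=0$ otherwise. We claim that
\begin{equation}\label{eq:spike}
\EE[U_\sigma\mid\text{seed},\,D_\sigma=D]\le3\sum_{f\in\MH}\gain_f(D).
\end{equation}
Fix $f$, and merge the classes in which $f^\star=f$ and $2^{\lfloor\log f(y(t))\rfloor}\ge4D[f]$. Let $u$ and $v$ be the masses of this merged class under $\pi$ and $\pi^f$. Then $v\ge4u$, and the times with $f^\star=f$ contribute at most $v$ to the left side of \eqref{eq:spike}. Merging all the other classes as well, we obtain
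\[
\gain_f(D)\ge u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}\ge u\ln\frac uv+v-u\ge\frac v3,
\]
where the last step uses $u/v\le1/4$. This proves \eqref{eq:spike}. Lemma~\ref{lem:gain} now gives $\EE\sum_\sigma U_\sigma\lesssim d$.

Next we bound $\EE Z$. Apply Lemma~\ref{lem:tangent} to the property $D[f]\le h$, for each hinge $f$ and each power of two $h\in[\eta,4]$. Since $g\gg H$, with probability $1-\eta$ every hinge $f$ has at least $g/32$ levels with $D_\sigma[f]\le2\low_f$. If in addition $t$ is interior and $Z\ge16$, then $\sum_\sigma U_\sigma\ge gZ/64$. As $Z\le3/\eta$ always,
\[
\EE Z\le16+\frac3\eta\Big(\eta+\frac{2k}B\Big)+\frac{64}g\,\EE\sum_\sigma U_\sigma\lesssim q.
\]

Finally, let $\low_{f,\sigma}$ be the $(g/8)$-th smallest of $P_1[f],\dots,P_{\sigma-1}[f]$, or $\infty$ if there are too few values. It is $\MG_{\sigma-1}$-measurable and at least $\low_f$. Call a level-$\sigma$ block $D$ a \emph{spike} if $D[f]>A\low_{f,\sigma}$ for some hinge $f$. If $D_\sigma$ is a spike, then $\EE[Z\mid\text{seed},\MG_\sigma]>A$. By Doob's maximal inequality, some $D_\sigma$ is a spike with probability at most $\EE Z/A$. If \eqref{eq:regular} fails, then some $P_\sigma$ is a spike. By Lemma~\ref{lem:tangent}, this has probability at most $2\,\EE Z/A$, which is at most $0.1$ for a suitable $A=H^{O(1)}q$.

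\medskip\noindent\emph{Part (b).}
The blocks $P_\sigma$ and $D_\sigma$ have the same distribution, so here and in part (c) we may work with $D=D_\sigma$. The vector $\gamma=\gamma^{(r)}$ used to split $D$ is independent of $D$. Keep only the bit $\chi_\gamma$ of the class. Pinsker's inequality and \eqref{eq:second} give
\[
2\,\EE_\gamma\gain_f(D)\ge\EE_\gamma\frac{\Cov_D(f,\chi_\gamma)^2}{D[f]^2}\ge\kappa^2\,\frac{\|\Cov_D(f,s)\|_2^2}{D[f]^2}-4\eta.
\]
The claim follows from Lemma~\ref{lem:gain}, because $(1/k+\eta)/\kappa^2\lesssim q$.

\medskip\noindent\emph{Part (c).}
For a fixed $\rho\in[1-W,1+W]$, use the concave function $\psi(D)=\ln\min\{\alpha,\rho\beta\}$. Let $\varphi=f_i^+-\rho f_i^-$ and $x=D[\varphi]=\alpha-\rho\beta$. Suppose that $D$ is balanced and $|x|\le\kappa\alpha/16$.

Again keep only the bit $\chi_\gamma$. Let $\alpha',\beta',x'$ be the corresponding averages over the part of $D$ containing a uniform time in $D$, and let $\EE'$ denote expectation over that time. Using $-\ln v\ge1-v$ and $2\min\{a,b\}=a+b-|a-b|$,
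\[
\gain_\psi(D)\ge1-\frac{\EE'\min\{\alpha',\rho\beta'\}}{\min\{\alpha,\rho\beta\}}
=\frac{\EE'|x'|-|x|}{2\min\{\alpha,\rho\beta\}}
\ge\frac{|\Cov_D(\varphi,\chi_\gamma)|-2|x|}{2\alpha}.
\]
The last step uses $\EE'|x'|\ge|x|$ and $\EE'|x'-x|\ge|\Cov_D(\varphi,\chi_\gamma)|$.

If $\pi_+$ is the fraction of $D$ on which $y_i>0$, then
\[
\Cov_D(\varphi,s_{(i,0)})=2(\alpha-\eta)(1-\pi_+)+2\rho(\beta-\eta)\pi_+\ge\min\{\alpha,\rho\beta\}\ge\alpha/2.
\]
Also $\|\varphi\|_D\le6\alpha$. So \eqref{eq:first} gives $\EE_\gamma|\Cov_D(\varphi,\chi_\gamma)|\ge\kappa\alpha/4$, and hence $\EE_\gamma\gain_\psi(D)\ge\kappa/16$. By Lemma~\ref{lem:gain}, the event that $D$ is balanced and $|x|\le\kappa\alpha/16$ has probability $\lesssim1/(k\kappa)$.

Every balanced block belongs to this event for some $\rho$ in a grid of spacing $\kappa/32$. A union bound over these $O(W/\kappa)$ values gives probability $\lesssim W/(k\kappa^2)\lesssim Wq$.
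\end{proof}

\subsection{Most blocks open a bin}

We first show that, if the forecast is small in some coordinate, then one feature has a large influence on that coordinate.

\begin{lemma}\label{lem:influence}
Suppose that the past blocks are regular, that $i$ is significant, and that $|z_i|\le gR_i/64$. Then there is $c\in\MC$ with $M_{i,(i,c)}\gtrsim gR_i/A$.
\end{lemma}

\begin{proof}
For a block $P$, let $\pi_+$ be the fraction of $P$ on which $y_i>c$. Then
\begin{align*}
\Cov_P(y_i,s_{(i,c)})&=2P[(y_i-c)_+](1-\pi_+)+2P[(c-y_i)_+]\,\pi_+\\
&\ge2\min\{P[(y_i-c)_+],\,P[(c-y_i)_+]\}.
\end{align*}
In particular, every term of $M_{i,(i,c)}$ is nonnegative.

Call $(c,e,h)$ a \emph{witness} if each of $(y_i-c)_+$ and $(c-y_i)_+$ has average at least $h$ on some past block in epoch $e$ or later. The two blocks may differ. The \emph{value} of the witness is $2^{e-E}h$.

It suffices to find a witness of value $\gtrsim R_i$. Since $R_i>\sqrt\eta$, such a witness has $e\ge2$ and $h\ge2A\eta$. By \eqref{eq:regular}, both averages are then at least $h/A-\eta\ge h/(2A)$ on at least $3g/4$ levels of epoch $e-1$. This gives $M_{i,(i,c)}\ge g\,2^{e-E}h/(4A)$, as required.

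Let $m_\sigma=P_\sigma[y_i]$ and $\rho=\max_\sigma\omega_\sigma|m_\sigma|$.

\emph{Case 1: $\rho\le R_i/4$.} At the level $\sigma$ attaining $R_i$, both $P_\sigma[f_i^+]$ and $P_\sigma[f_i^-]$ are at least $3R_i/(4\omega_\sigma)$. This gives a witness with $c=0$ and value $R_i/2$.

\emph{Case 2: $\rho>R_i/4$.} Let $\rho$ be attained at a level $\sigma_1$ in epoch $e$. By symmetry, assume that $m:=m_{\sigma_1}>0$. If some level in epoch $e$ or later has $m_\sigma\le m/8$, choose $c\in\MC\cap(m/4,m/2]$. Then $(c,e,m/8)$ is a witness of value $\rho/8$.

Otherwise, the levels in epoch $e$ and later contribute at least $g\rho/8$ to $z_i$. Since $|z_i|\le g\rho/16$, some level $\sigma_2$ in an earlier epoch $e'$ has $\omega_{\sigma_2}m_{\sigma_2}\le-\rho/(32E)$. Put $m'=-m_{\sigma_2}$ and choose $c\in\MC\cap[-m'/2,-m'/4)$. The levels $\sigma_1$ and $\sigma_2$ show that $(c,e',m'/4)$ is a witness. Its value is at least $\rho/(128E)$.
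\end{proof}

Let $M_i$ be the $i$th row of $M$. The set $S$ of coordinates that need repair consists of the significant $i$ satisfying both
\begin{equation}\label{eq:S}
|z_i|\le gR_i/64\qquad\text{and}\qquad|z_i|\le2\Delta R_i+q^2\|M_i\|_2/\sqrt d.
\end{equation}

\begin{lemma}\label{lem:few}
For every $i$, the probability that the past blocks are regular and $i\in S$ is $\lesssim q^{-5}$.
\end{lemma}

\begin{proof}
Call a group \emph{stable} if, for each $f\in\{f_i^+,f_i^-\}$, its values $P_\sigma[f]$ are within a factor $1+W/8$ of one another. By Lemma~\ref{lem:regular}(b,c), Lemma~\ref{lem:energy}(b) and Markov's inequality, each of the following fails with probability $\lesssim q^{-5}$:
\begin{enumerate}
\item[(i)] $\sum_{\sigma,\pm}\|\Cov_{P_\sigma}(f_i^\pm,s)\|_2\,/\,P_\sigma[f_i^\pm]\le kq^6$;
\item[(ii)] fewer than $g/4$ past blocks are balanced in coordinate $i$;
\item[(iii)] fewer than $G/2$ groups are unstable.
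\end{enumerate}
These events do not depend on the group multipliers, and neither do regularity and $R_i$. Condition on everything except the multipliers. Assume that (i)--(iii) hold, that the past blocks are regular, and that $i$ is significant.

By (i), $\|M_i\|_2\le2R_ikq^6$ for every choice of multipliers. So $i\in S$ requires
\begin{equation}\label{eq:small}
|z_i|\lesssim R_i\,k\,q^8/\sqrt d.
\end{equation}

Consider the epoch preceding the one in which $R_i$ is attained. By \eqref{eq:regular}, at least $7g/8$ of its levels satisfy $\omega_\sigma\max_\pm P_\sigma[f_i^\pm]\ge R_i/(2A)$. By (ii), more than $g/2$ of these levels are not balanced. By (iii), one of them, say $\sigma_0$, lies in a stable group.

Let $b=\max_\pm P_{\sigma_0}[f_i^\pm]$. Since $b\ge4\eta$ and $P_{\sigma_0}$ is not balanced, $|P_{\sigma_0}[y_i]|\ge Wb/2$. By stability, all the values $P_\sigma[y_i]$ in this group have the same sign and magnitude at least $Wb/4$. The coefficient of this group's multiplier in $z_i$ therefore has magnitude at least
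\[
\frac gG\cdot\frac W4\cdot\frac{R_i}{2A}\ \gtrsim\ R_i\,k\,q^{-25}.
\]
Over the choice of this multiplier, \eqref{eq:small} holds with probability $\lesssim q^{33}/\sqrt d+1/B\lesssim q^{-17}$.
\end{proof}

\begin{lemma}\label{lem:open}
The block $D_k$ opens a bin with probability at least $3/4$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:regular}(a) and~\ref{lem:few} and Markov's inequality, the following hold together with probability at least $3/4$: $t$ is interior, the past blocks are regular, and $|S|\le d/q^4$. We show that the search for $\lambda$ then succeeds.

For $i\in S$, let $j(i)=(i,c)$ be the feature given by Lemma~\ref{lem:influence}. Apply Theorem~\ref{thm:ball} to the matrix $(M_{i,j(i')}/M_{i,j(i)})_{i,i'\in S}$ and the vector $(z_i/M_{i,j(i)})_{i\in S}$, with
\[
w=\max_{i\in S}\frac{2\Delta R_i}{M_{i,j(i)}}\lesssim\frac{\Delta A}g\lesssim\frac{q^3}d.
\]
(If $S$ is empty, take $\lambda=0$.) We obtain $\lambda$, supported on the $|S|\le k$ features $j(i)$, such that $|z_i+(M\lambda)_i|\ge2\Delta R_i$ for all $i\in S$. It satisfies
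\[
\|\lambda\|_2\le w\sqrt{|S|}\le q^2/\sqrt d\qquad\text{and}\qquad\|\lambda\|_1\le w|S|\lesssim1/q.
\]

The same margin holds for every significant $i\notin S$. If the second inequality in \eqref{eq:S} fails, this follows from Cauchy--Schwarz. If the first fails, then $|(M\lambda)_i|\le8kR_i\|\lambda\|_1\le gR_i/128$, so
\[
|z_i+(M\lambda)_i|\ge gR_i/128\ge2\Delta R_i.
\]
Finally, round $\lambda$ toward zero to multiples of $\eta$. This changes $(M\lambda)_i$ by at most $8k^2\eta R_i\le\Delta R_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sorter}}

A \emph{full pass} runs Algorithm~\ref{alg:pass} for all seeds in parallel and divides all rates by the number of seeds. It is deterministic. There are at most $k|\Gamma|^kB^k$ seeds, and each opens at most $B^{2k}$ bins. So a full pass uses $\exp(O(kH))$ bins.

\paragraph{Cost of a pass.}
Fix a seed. The bin opened by $D_k$ collects total mass at most $|D_k|$. By the stopping rule, each insignificant coordinate of its contents has magnitude at most $4A\sqrt\eta\,|D_k|$. Significant coordinates contribute to the cost only if $D_k$ is uncovered or falls in the exceptional event of Lemma~\ref{lem:correct}. The cost is therefore at most
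\[
d\,(4A\sqrt\eta+1/B+\eta)\le d^2\sqrt\eta.
\]
The same bound holds for the full pass, whose cost is the average over seeds.

\paragraph{Progress of a pass.}
Outside the exceptional event of Lemma~\ref{lem:correct}, a bin opened by a covered block has at least $g/2$ uncut levels in the last epoch. It therefore collects mass at least $|D_k|\,g/(12k)\gtrsim|D_k|$. By Lemma~\ref{lem:open}, a full pass over a stream of length $\tau\ge\sqrt\eta$ collects mass $\gtrsim\tau$.

\paragraph{Putting it together.}
The mass left by a pass forms a new stream, in which an instant $t$ has length $(1-\sum_bx_b(t))\,dt$. This stream is available online, and we feed it to another pass with fresh bins. After $H^{O(1)}$ passes the remaining length is at most $\sqrt\eta$, and we put the remainder in one arbitrarily labeled bin.

The total cost is $\lesssim d^2\sqrt\eta$, hence at most $d^3\sqrt\eta\le\ep$. The number of bins is
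\[
\exp(O(kH))=\exp\big(d^{0.99}H^{O(1)}\big).
\]
Each search for $\lambda$ examines $\exp(O(kH))$ candidates. The rates change only at steps of the input, at block boundaries, and when the stopping rule is triggered. This gives the claimed running time. \qed

\section{Lower bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction of the adversary.}
Let $D=\lfloor\log T\rfloor$, $\delta=1/(20D)$ and $\rho_j=4\delta j$. Identify the first $2^D$ rounds with the leaves of a binary tree of depth $D$, from left to right. Later rounds have reward vector zero.

Let $n=480D^2$. For each depth $j\in[D]$, reserve a block of coordinates indexed by $[n]\times[80D]$. To each node $v$ of depth $j$, assign a subset $Z_v$ of this block that is the graph of a function from $[n]$ to $[80D]$. By a Chernoff bound and a union bound, these functions can be chosen so that $|Z_v\cap Z_{v'}|\le\delta n/2$ for all $v\ne v'$. We also reserve one extra coordinate. All these coordinates fit in $[d]$ if $c$ is small enough, and the remaining coordinates always have reward zero.

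Each internal node independently \emph{deactivates} its right subtree with probability $1/(2D)$. Every leaf remains active with probability at least $1/2$. An inactive leaf has reward vector zero. At an active leaf whose depth-$j$ ancestor is $v$, coordinate $i$ of block $j$ has reward $\rho_j-\one[i\notin Z_v]$. The extra coordinate at an active leaf is an independent uniform sign.

\paragraph{Each action commits to a node.}
Say that an action $a$ \emph{matches} a node $v$ if, within the block of $v$, it equals $1$ exactly on $Z_v$. Every action matches the root. Let $v(a)$ be the deepest node that $a$ matches.

Let $w_a$ be the total mass played on $a$ at active leaves. If $w_a>0$, let $\bar u$ be the average reward vector over this mass, and let $\out(v)$ be the fraction of this mass outside the subtree of $v$. Call $a$ \emph{good} if $w_a>0$ and $\cost_a(\bar u)<\delta/2$, and \emph{bad} otherwise. For a good action and a node $v$ of depth $j\ge1$, we have two implications.
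\begin{itemize}
\item If $\out(v)\le\rho_j-\delta$, then $a$ matches $v$. Indeed, $\bar u_i\ge\delta$ on $Z_v$, and $\bar u_i\le-3/5$ on the rest of the block.
\item If $a$ matches $v$, then $\out(v)<\rho_j+\delta$. Indeed, summing over $Z_v$ gives $\cost_a(\bar u)\ge n\big((1-\delta/2)\out(v)-\rho_j\big)$.
\end{itemize}
The second conclusion also holds for the root.

Suppose that $a$ is good. If $v=v(a)$ is an internal node of depth $j$, then $\out(v)<\rho_j+\delta$, while each child $v'$ has $\out(v')>\rho_j+3\delta$. So each child carries at least a $2\delta$ fraction of $w_a$. If $v(a)$ is a leaf, it carries at least $3/4$ of $w_a$, and so $a$ must agree with the random sign at that leaf.

\paragraph{The commitment is risky.}
Let $m_a$ be the active mass played on $a$ in the left subtree of $v(a)$, or at $v(a)$ itself if it is a leaf. If $a$ is good, then $w_a\le m_a/(2\delta)$.

On the other hand, there is an event, independent of $m_a$ and of probability at least $1/(2D)$, that makes $a$ bad. It is the deactivation of the right subtree of $v(a)$, or the wrong random sign if $v(a)$ is a leaf. Hence
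\[
\EE\big[w_a\one[a\text{ bad}]\big]\ge\frac{\EE[m_a]}{2D}\ge\frac\delta D\,\EE\big[w_a\one[a\text{ good}]\big].
\]
Since $\sum_a\EE[w_a]\ge2^D/2\ge T/4$, we obtain
\[
\EE[\SR]\ge\frac1{dT}\cdot\frac\delta2\cdot\frac\delta{2D}\cdot\frac T4=\frac1{6400\,D^3d}\ge\frac1{d^2}.\qquad\qed
\]

\subsection{Proof of Proposition~\ref{prop:window}}

Let the first $d-1$ coordinates of $u_t$ be the binary digits of $t-1$, written as signs with the most significant digit first. Let the last coordinate be an independent uniform sign.

Fix $a$, and classify the rounds with $u_t\ne a$ by the first coordinate in which $u_t$ and $a$ differ. There are at most $d$ classes. Each class is an interval, throughout which $a$ has the wrong sign in one fixed coordinate. The worst window for $a$ therefore has cost at least $\frac1d\sum_tx_t[a]\,\one[u_t\ne a]$. Given $x_t$, the event $u_t\ne a$ has probability at least $1/2$. Summing over $a$ and dividing by $dT$ gives $\EE[\WR]\ge1/(2d^2)$. \qed

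\begin{thebibliography}{DDFG24}
\small

\bibitem[ADF+26]{ADF26} I.~Anagnostides, C.~Daskalakis, G.~Farina, N.~Golowich, T.~Sandholm, and B.~H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.

\bibitem[Aum74]{Aum74} R.~J. Aumann. Subjectivity and correlation in randomized strategies. \emph{Journal of Mathematical Economics}, 1974.

\bibitem[Bal91]{Bal91} K.~Ball. The plank problem for symmetric bodies. \emph{Inventiones Mathematicae}, 104:535--543, 1991.

\bibitem[Ban51]{Ban51} T.~Bang. A solution of the ``plank problem''. \emph{Proceedings of the AMS}, 1951.

\bibitem[BM07]{BM07} A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8:1307--1324, 2007.

\bibitem[BPR16]{BPR16} Y.~Babichenko, C.~Papadimitriou, and A.~Rubinstein. Can almost everybody be almost happy? In \emph{ITCS}, 2016.

\bibitem[BRS11]{BRS11} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.

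\bibitem[CHPS26]{CHPS26} V.~Cheval, F.~Horn, S.~Paul, and M.~Shirmohammadi. Computing normal-form correlated equilibria in extensive-form games is in PPAD. arXiv:2611.34897, 2026.

\bibitem[DDF+25]{DDF25} Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg, and P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. In \emph{STOC}, 2025.

\bibitem[DDFG24]{DDFG24} Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In \emph{STOC}, 2024.

\bibitem[DFG+24]{DFG24} C.~Daskalakis, G.~Farina, N.~Golowich, T.~Sandholm, and B.~H. Zhang. A lower bound on swap regret in extensive-form games. arXiv preprint, 2024.

\bibitem[dlPG99]{dlPG99} V.~H. de~la Pe\~na and E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem[Dru13]{Dru13} A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 2013.

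\bibitem[Eld13]{Eld13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 2013.

\bibitem[FP23]{FP23} G.~Farina and C.~Pipis. Polynomial-time linear-swap regret minimization in imperfect-information sequential games. In \emph{NeurIPS}, 2023.

\bibitem[Fre75]{Fre75} D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.

\bibitem[Fuj23]{Fuj23} K.~Fujii. Bayes correlated equilibria and no-regret dynamics. arXiv preprint, 2023.

\bibitem[FV97]{FV97} D.~P. Foster and R.~V. Vohra. Calibrated learning and correlated equilibrium. \emph{Games and Economic Behavior}, 1997.

\bibitem[Gol26]{Gol26} N.~Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.

\bibitem[HM00]{HM00} S.~Hart and A.~Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 2000.

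\bibitem[NRRX23]{NRRX23} G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie. High-dimensional prediction for sequential decision making. arXiv preprint, 2023.

\bibitem[PR24]{PR24} B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In \emph{STOC}, 2024.

\bibitem[QV19]{QV19} M.~Qiao and G.~Valiant. A theory of selective prediction. In \emph{COLT}, 2019.

\bibitem[QV21]{QV21} M.~Qiao and G.~Valiant. Stronger calibration lower bounds via sidestepping. In \emph{STOC}, 2021.

\bibitem[SL05]{SL05} G.~Stoltz and G.~Lugosi. Internal regret in on-line portfolio selection. \emph{Machine Learning}, 2005.

\bibitem[vSF08]{vSF08} B.~von Stengel and F.~Forges. Extensive-form correlated equilibrium: Definition and computational complexity. \emph{Mathematics of Operations Research}, 2008.

\bibitem[Zin03]{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

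\end{thebibliography}

\end{document}
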